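# Sharp Query and Sample Complexity of Large-Margin Vertex Classification in Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much of a random dot product graph must be read in order to classify a vertex. Equivalently, we determine the cost of kernel learning when each kernel value is visible only through one noisy bit that cannot be redrawn. Suppose the latent positions are separable with margin $\gamma$. Then error $\varepsilon$ takes $\Theta(\gamma^{-8}\varepsilon^{-1}\log(1/\varepsilon))$ edge queries, $\Theta(\gamma^{-4}\varepsilon^{-1}\log(1/\varepsilon))$ labelled vertices, and $\Theta(\gamma^{-4}\log(1/\varepsilon))$ queries at the vertex being classified. A perceptron with a sequential screening step attains all three bounds at once, in any dimension. The lower bounds hold for every adaptive algorithm, even when the latent distribution is known and has dimension at most three.

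## 1 Introduction

Large-margin classification concerns i.i.d. pairs
$$(X_0,Y_0),(X_1,Y_1),\dots,(X_n,Y_n),$$
where $X_i$ lies in the unit ball of a Hilbert space, $Y_i\in\{-1,1\}$, and some unit vector $w$ satisfies $Y_i\langle w,X_i\rangle\ge\gamma$ almost surely. The task is to predict $Y_0$. A kernel method sees the $X_i$ only through their inner products, and its cost is measured by how many of these it requests.

Often the inner products are not available either. Two people are linked or they are not, and an annotator calls two items similar or dissimilar. Each pair supplies one noisy bit, and asking again returns the same bit. When the mean of that bit is the inner product, the data form a random dot product graph. We ask how many labelled vertices, and how many entries of the adjacency matrix, are needed to reach error $\varepsilon$.

The last column below gives our answer. The middle column shows, for comparison, what the kernel perceptron achieves with exact inner products.

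| Resource | Exact inner products | One persistent bit per pair |
|---|---|---|
| Labelled examples | $O(\gamma^{-2}\varepsilon^{-1})$ | $\Theta(\gamma^{-4}\varepsilon^{-1}\log(1/\varepsilon))$ |
| Queries at the test point | $O(\gamma^{-2})$ | $\Theta(\gamma^{-4}\log(1/\varepsilon))$ |
| Queries in total | $O(\gamma^{-4}\varepsilon^{-1})$ | $\Theta(\gamma^{-8}\varepsilon^{-1}\log(1/\varepsilon))$ |

The main result is the lower bound in the last row. It applies to an algorithm that has unlimited labelled vertices, receives every edge of the test vertex for free, and spends its whole budget on that one prediction. In particular, it applies to any scheme that samples entries of the adjacency matrix and then runs a spectral method or a graph neural network.

The exponent has a simple explanation. The relevant inner products can be of order $\gamma^2$, so locating one vertex takes about $\gamma^{-4}$ edges to suitable reference vertices. Labels need not identify suitable references. In that case the references must themselves be located, at $\gamma^{-4}$ queries each. They may also be as rare as $\varepsilon$, and a reliable decision needs $\log(1/\varepsilon)$ times as many of them. The lower bound shows that no adaptive strategy avoids any of these factors. The upper bound shows that no distribution imposes further ones.

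Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and Section 5 proves the lower bounds. Section 6 treats non-adaptive queries, Lipschitz losses and weaker signals.

## 2 Related Work

Random dot product graphs are studied by Young and Scheinerman (2007). We use the labelled i.i.d. version of Sussman, Tang and Priebe (2012), who show that nearest neighbors on a spectral embedding is universally consistent. Tang, Sussman and Priebe (2013) treat kernels of infinite rank. These methods read the whole graph, and their bounds depend on eigenvalue gaps. Priebe et al. (2015) study, in a blockmodel, the trade-off between how many pairs are examined and how accurately.

Cesa-Bianchi, Mansour and Shamir (2015) ask how many kernel evaluations learning requires, and theirs is the closest work on lower bounds. With $Q$ exact evaluations, they obtain the optimal rate $Q^{-1/4}$ for the absolute loss. For the regularized hinge loss on separable data, they show that order $\gamma^{-4}$ evaluations are needed, which matches the margin dependence of the upper bounds in Cotter, Shalev-Shwartz and Srebro (2012). Their bounds concern the training objective of a returned coefficient vector, and their hard instances have high rank. Fernández, Woodruff and Yasuda (2019) give tight bounds for kernel ridge regression and kernel $k$-means, also with exact evaluations.

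Noisy evaluations arise for quantum kernels; see Gentinetta et al. (2024), and Miroszewski (2026) and Xu et al. (2026) for adaptive allocation. There an entry can be measured repeatedly, so its noise can be averaged away. Persistent noise is standard in clustering with a faulty oracle (Mazumdar and Saha, 2017; Tsourakakis et al., 2017). There the mean answer depends only on the two classes, so every labelled vertex is a usable reference. To our knowledge, neither the query complexity nor the sample complexity was known for general large-margin problems with persistent noise.

Our algorithm combines the kernel perceptron (Aizerman, Braverman and Rozonoer, 1964) with a sequential test in the spirit of Wald (1945). Its analysis uses the potential argument of Novikoff (1962) and the random stopping time of Helmbold and Warmuth (1995). Our lower bound shifts latent variables in two opposite directions so that first-order terms cancel. This device comes from proofs of the Mermin–Wagner theorem (Pfister, 1981), and Richthammer (2007) uses shifts that depend on the configuration. Here the shift depends on the transcript of a query algorithm.

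## 3 Framework

Let $F$ be a distribution on $\mathcal B\times\{-1,1\}$, where $\mathcal B$ is the unit ball of a separable Hilbert space. We say that $F$ has *margin* $\gamma\in(0,1]$ if $Y\langle w,X\rangle\ge\gamma$ almost surely for some unit vector $w$. Draw $(X_i,Y_i)_{0\le i\le n}$ i.i.d. from $F$. Given these pairs, let $A_{ij}=A_{ji}\in\{-1,1\}$, for $i<j$, be independent with
$$\mathbb E[A_{ij}\mid (X_l,Y_l)_{0\le l\le n}]=\langle X_i,X_j\rangle .$$

**Remark 3.1.** The signs are only a convenience. The matrix $(1+A_{ij})/2$ is the adjacency matrix of a random dot product graph with positions $(1,X_i)/\sqrt2$ and margin $\gamma/\sqrt2$. Conversely, take a random dot product graph, keep each edge as $+1$, and replace each non-edge once by a uniform random sign. This gives the signed model with the same positions. Hence the two models have the same complexities up to constants.

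An *$(n,Q,m)$-learner* is a randomized algorithm that is given $Y_1,\dots,Y_n$, reads entries of $A$ adaptively, and outputs $\hat Y$. On every run it reads at most $Q$ entries $A_{ij}$ with $i,j\ge1$ and at most $m$ entries $A_{0j}$. The two kinds of query may be interleaved, and computation is unrestricted. The *error* is $\mathbb P[\hat Y\ne Y_0]$, taken over all sources of randomness.

The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, which may change from line to line. We use the following standard facts.

* The average of $\ell$ independent variables in $[-1,1]$ exceeds its mean by $x>0$ with probability at most $e^{-\ell x^2/2}$. The same holds for sampling without replacement (Hoeffding, 1963).
* Two sign variables with means $k,k'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $2(k-k')^2$.
* For probability measures $\mu,\mu'$ and any event $E$,
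$$\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le \mathrm{KL}(\mu\|\mu'),\qquad \mathrm{KL}(\mu\|\mu')\ge\mu(E)\log\frac1{\mu'(E)}-\log2. \tag{1}$$

## 4 Classification with a Screened Perceptron

This section proves the upper bounds.

**Theorem 4.1.** Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1/10]$. There is an $(n,Q,m)$-learner with
$$n\le C\,\frac{\log(1/\varepsilon)}{\gamma^4\varepsilon},\qquad Q\le C\,\frac{\log(1/\varepsilon)}{\gamma^8\varepsilon},\qquad m\le C\,\frac{\log(1/\varepsilon)}{\gamma^4}$$
whose error is at most $\varepsilon$ for every $F$ with margin $\gamma$. It finishes training before making any query at the test vertex.

Most training vertices are already classified correctly, and we must discard them without reading all of their edges to the current support set. The next lemma does this. Its thresholds increase over time, which makes a late rejection unlikely whatever the true mean is.

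**Lemma 4.2.** Let $\kappa\in(0,1)$. There is a randomized procedure that reads entries of a list $z\in[-1,1]^M$ with mean $\bar z$, then accepts or rejects, and has the following properties.

1. If it accepts, then $\bar z\le\kappa$.
2. If $\bar z\le0$, it accepts with probability at least $1/2$.
3. For every $z$, $\mathbb E[(\text{entries read})\,\mathbb I\{\text{reject}\}]\le C_1\kappa^{-2}$, where $C_1\ge1$ is absolute.

*Proof.* Let $\ell_0=\lceil C_0\kappa^{-2}\rceil$ for a large constant $C_0$. Read the list in uniformly random order. For $r=1,2,\dots$, let $\bar z_r$ be the mean of the first $\min(M,2^r\ell_0)$ entries, and put $\tau_r=\kappa(1-2^{-r/4})$. Reject at the first $r$ with $\bar z_r>\tau_r$. Accept if the stage at which the list is exhausted is passed. Property 1 is immediate.

For $x>0$, each of the events $\bar z_r-\bar z\ge x$ and $\bar z-\bar z_r\ge x$ has probability at most $\exp(-2^r\ell_0x^2/2)$. At the last stage this is trivial, since there $\bar z_r=\bar z$. If $\bar z\le0$, rejection therefore has probability at most $\sum_{r\ge1}\exp(-2^r\ell_0\tau_1^2/2)$. This is at most $1/2$ for large $C_0$.

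Rejection at a stage $r\ge2$ requires
$$\bar z_r-\bar z_{r-1}>\tau_r-\tau_{r-1}\ge c\kappa2^{-r/4},$$
which has probability at most $2\exp(-c2^{r/2})$. The expectation in property 3 is thus at most $2\ell_0+\sum_{r\ge2}2^{r+1}\ell_0\exp(-c2^{r/2})\le C\ell_0$. ∎

We now define the learner. Set
$$\kappa=\gamma^2/16,\qquad M=\lceil4\kappa^{-2}\log(1/\varepsilon)\rceil,\qquad n=\lceil 8M/\varepsilon\rceil .$$
Start with $S_1=\emptyset$. In round $t=1,\dots,n$, let $z^{(t)}$ be the list $(Y_tY_jA_{tj})_{j\in S_t}$, padded with zeros to length $M$. If $|S_t|<M$, run the procedure of Lemma 4.2 on $z^{(t)}$, and put $S_{t+1}=S_t\cup\{t\}$ if it accepts. In all other cases put $S_{t+1}=S_t$. Finally, draw $J$ uniformly from $\{1,\dots,n\}$ and predict
$$\hat Y=\operatorname{sign}\sum_{j\in S_J}Y_jA_{0j},$$
breaking ties arbitrarily.

**Lemma 4.3.** $\mathbb P[\,|S_{n+1}|=M\,]\le\varepsilon/4$.

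*Proof.* Let $w_t=\sum_{j\in S_t}Y_jX_j$ and $N_t=Y_t\langle w_t,X_t\rangle-M\bar z^{(t)}$. The set $S_t$ depends only on vertices $1,\dots,t-1$, the entries among them, and earlier coins. Given these and $(X_t,Y_t)$, the variable $N_t$ is a sum of at most $M$ independent centered sign variables. Hence
$$\mathbb E(N_t-\kappa M)_+\le\int_{\kappa M}^\infty e^{-x^2/(2M)}\,dx\le\kappa^{-1}e^{-\kappa^2M/2}\le\varepsilon^2/\kappa .$$
If round $t$ accepts, then $\bar z^{(t)}\le\kappa$, and so
$$\|w_{t+1}\|^2\le\|w_t\|^2+1+2(\kappa M+N_t)\le\|w_t\|^2+1+4\kappa M+2(N_t-\kappa M)_+ .$$
If $M$ rounds accept, the margin condition gives $\|w_{n+1}\|^2\ge\gamma^2M^2=16\kappa M^2$. Since $4\kappa M\ge1$, this forces $\sum_t(N_t-\kappa M)_+\ge4\kappa M^2$. By Markov's inequality, that event has probability at most $n\varepsilon^2/(4\kappa^2M^2)$. The claim follows from $n\le9M/\varepsilon$ and $\kappa^2M\ge9$. ∎

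*Proof of Theorem 4.1.* Vertices $0$ and $t$ are exchangeable given everything that determines $S_t$. So the error is at most $n^{-1}\sum_t\mathbb P[\bar z^{(t)}\le0]$. By property 2,
$$\sum_t\mathbb P[\bar z^{(t)}\le0,\ |S_t|<M]\le2\,\mathbb E|S_{n+1}|\le2M .$$
Together with Lemma 4.3, this bounds the error by $2M/n+\varepsilon/4\le\varepsilon/2$.

Prediction uses at most $M$ queries, and the accepting rounds use at most $M^2$ in total. Let $c_t\in[0,M]$ be the number of queries in round $t$ if it rejects, and zero otherwise. Its conditional mean given the past is at most $C_1\kappa^{-2}$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_tc_t/M\Big)\le\exp\Big(\frac{2C_1n}{\kappa^2M}\Big).$$
Therefore $\mathbb P[\sum_tc_t>3C_1n\kappa^{-2}]\le e^{-n/M}\le\varepsilon/4$.

Set $Q=\lceil M^2+3C_1n\kappa^{-2}\rceil$, and let the learner guess if training would exceed this budget. The error remains below $\varepsilon$. Finally $M^2\le Cn\kappa^{-2}$, because $\log(1/\varepsilon)\le1/\varepsilon$, so $Q$ has the stated order. ∎

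## 5 Lower Bounds

Each of the three bounds in Theorem 4.1 is optimal, however large the other two resources are.

**Theorem 5.1.** There are absolute constants $\gamma_0,\varepsilon_0,c>0$ with the following property. For every $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$, there is a distribution in $\mathbb R^2$ with margin $\gamma$ on which every $(n,Q,m)$-learner with error at most $\varepsilon$ has
$$n\ge c\,\frac{\log(1/\varepsilon)}{\gamma^4\varepsilon},\qquad Q\ge c\,\frac{\log(1/\varepsilon)}{\gamma^8\varepsilon},\qquad m\ge c\,\frac{\log(1/\varepsilon)}{\gamma^4}.$$

Put $\delta=2\gamma^2$, which we assume throughout to be below a small absolute constant, and put $g=(3,-3)$. For $p\in(0,1]$, define a random vector $V\in\mathbb R^2$ as follows.

* With probability $1-p$ the vertex is *common*, and $V=(\alpha,0)$ with $\alpha$ uniform on $[1,2]$.
* With probability $p$ the vertex is *rare*, and $V=(1,0)+ug$ with $u$ uniform on $[-1,1]$.

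Let $Y$ be an independent uniform sign, let $X=\sqrt\delta\,YV$, and write $F_{\gamma,p}$ for the law of $(X,Y)$. We have $\|V\|\le5$, and the coordinates of $V$ sum to at least $1$. So $F_{\gamma,p}$ has margin $\gamma$ with respect to $w=(1,1)/\sqrt2$.

The second coordinate of $V$ has mean zero. Consequently the labels and the edges of the test vertex alone say nothing about the second coordinate of $X_0$. The next proposition bounds what further queries can add.

**Proposition 5.2.** Fix $a\in[1,2]$ and $b,b'\in[-3,0]$. Draw the labelled vertices from $F_{\gamma,p}$. Let $P$ and $P'$ be the laws of the experiment with $X_0=\sqrt\delta(a,b)$ and $X_0=\sqrt\delta(a,b')$, respectively. For every $(n,Q,m)$-learner and every event $E$ determined by its output,
$$P(E)\ge\tfrac34\quad\Longrightarrow\quad P'(E)\ge c\exp(-Cp\delta^4Q).$$

We will see that changing $b$ amounts to moving each rare $u_i$ by $O(\delta)$. This changes an edge mean by $O(\delta^2)$, at a cost of $O(\delta^4)$ in divergence per query. That observation alone misses the factor $p$, because a learner can find a few rare vertices and spend its whole budget on them. We will therefore leave heavily queried vertices in place and reweight them instead. The difficulty is that the set of such vertices depends on the answers.

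The proof uses four lemmas. Let $\Omega$ consist of the learner's coins and all the pairs $(Y_i,A_{0i})$, $1\le i\le n$. Let $\omega$ record which vertices are rare, together with the vectors $V_i$ of the common ones.

**Lemma 5.3.** The pair $(\Omega,\omega)$ has the same law under $P$ and $P'$. Given $\Omega$, the labelled vertices are independent, and each is rare with probability at most $2p$. Given $(\Omega,\omega)$, the variables $u_i$ of the rare vertices are independent, with densities on $[-1,1]$
$$\pi_i(u)=\tfrac12(1+\theta_iu)\ \text{ under }P,\qquad \pi_i^+(u)=\tfrac12(1+\theta_i'u)\ \text{ under }P',$$
where $|\theta_i|,|\theta_i'|\le16\delta$.

*Proof.* Let $\sigma_i=Y_iA_{0i}$. Under $P$, the probability of the observed $A_{0i}$ given $Y_i$ and $V_i=(v_1,v_2)$ is $\frac12(1+\sigma_i\delta(av_1+bv_2))$. For a common vertex this does not involve $b$. For a rare vertex it equals
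$$\tfrac12\big(1+\sigma_i\delta a+3\sigma_i\delta(a-b)u\big),$$
whose average over $u$ does not involve $b$. Bayes' rule now gives all the claims, with $\theta_i=3\sigma_i\delta(a-b)/(1+\sigma_i\delta a)$ and $\theta_i'$ defined likewise from $b'$. ∎

**Lemma 5.4.** For each rare $i$ there is a function $\psi_i$ with $|\psi_i|\le C\delta$ such that:

1. the maps $T_i^\pm(u)=u\pm\psi_i(u)$ are increasing diffeomorphisms of $[-1,1]$;
2. $T_i^+$ carries $\pi_i$ to $\pi_i^+$;
3. the density $\pi_i^-$ of the image of $\pi_i$ under $T_i^-$ satisfies $\pi_i^+\pi_i^-\ge e^{-C\delta^2}\pi_i^2$ everywhere on $[-1,1]$.

*Proof.* Drop the index. Let $T^+$ be the increasing map that carries $\pi$ to $\pi^+$, and let $\psi(u)=T^+(u)-u$. Then $\psi(\pm1)=0$ and
$$1+\psi'(u)=\frac{1+\theta u}{1+\theta'T^+(u)} .$$
It follows that $\psi'$, $\psi$ and $\psi''$ are all $O(\delta)$. This proves the first two claims.

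For $v\in[-1,1]$, the preimages $u_\pm=(T^\pm)^{-1}(v)$ are within $O(\delta)$ of $v$. Both $\log\pi$ and $\psi'$ are $O(\delta)$-Lipschitz, so
$$\pi^\pm(v)=\frac{\pi(u_\pm)}{1\pm\psi'(u_\pm)}=\pi(v)\big(1\mp\psi'(v)+O(\delta^2)\big).$$
Multiplying the two expressions proves the third claim. ∎

Given $\Omega$, the learner is a deterministic decision tree of depth at most $Q$ that queries pairs of labelled vertices. We may assume that it never repeats a query. Let $\deg(i)$ be the number of its queries that contain $i$, and put
$$L=\lceil\delta^{-2}\rceil,\qquad D=\sum_{i\text{ rare}}\min(\deg(i),L).$$
The next lemma says that the learner cannot direct the first $L$ queries at each vertex toward the rare ones.

**Lemma 5.5.** Under $P$, $\mathbb E[D\mid\Omega]\le CpQ$.

*Proof.* Since $D\le2Q$, we may assume $p\le1/4$. Condition on $\Omega$ throughout. Fix $i$ and all $V_j$ with $j\ne i$, and let $N=\min(\deg(i),L)$. Stop the transcript once $i$ has appeared in $L$ queries, so that $N$ is a function of the stopped transcript.

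Let $\mu_0$ and $\mu_1$ be the laws of the stopped transcript when $V_i$ takes a fixed common value and a fixed rare value, respectively. Let $x_0$ and $x_1$ be the corresponding means of $N$. Only queries containing $i$ distinguish the two laws, and all edge means are $O(\delta)$. The chain rule gives $\mathrm{KL}(\mu_0\|\mu_1)\le C\delta^2x_0$. By Cauchy–Schwarz, (1), and $N^2\le LN$,
$$x_1-x_0\le\Big(\sum(\sqrt{\mu_1}-\sqrt{\mu_0})^2\Big)^{1/2}\Big(2\sum N^2(\mu_0+\mu_1)\Big)^{1/2}\le\sqrt{C\delta^2L\,x_0(x_0+x_1)},$$
where the sums run over stopped transcripts. As $\delta^2L\le2$, the right side is at most $Cx_0+(x_0+x_1)/2$. Hence $x_1\le Cx_0$.

The vertices are independent, so averaging gives
$$\mathbb E[N\mid i\text{ rare}]\le C\,\mathbb E[N\mid i\text{ common}]\le2C\,\mathbb E\deg(i).$$
Multiply by $P(i\text{ rare})\le2p$ and sum over $i$, using $\sum_i\deg(i)\le2Q$. ∎

The last lemma controls a martingale after a set of vertices has been deleted in hindsight. Its bound does not depend on the number of vertices.

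**Lemma 5.6.** Let $h,L\ge1$ be integers and let $(\mathcal F_t)$ be a finite filtration. At step $t$, let $e_t$ be an $\mathcal F_{t-1}$-measurable choice of either an edge on a finite vertex set or nothing. Let $\zeta_t\in[-1,1]$ be a martingale difference that vanishes when nothing is chosen. Suppose that on every run at most $hL$ edges are chosen and every degree is at most $L$. Then
$$\mathbb E\max_{|H|\le h}\Big|\sum_{t:\,e_t\cap H=\emptyset}\zeta_t\Big|\le Ch\sqrt L .$$

*Proof.* For an edge $e$ we have $\mathbb I\{e\cap H=\emptyset\}=1-|e\cap H|+\mathbb I\{e\subset H\}$. We bound the three resulting sums.

For the first, $\mathbb E|\sum_t\zeta_t|\le\sqrt{hL}$. For the second, put $\rho_i=\sum_{t:\,i\in e_t}\zeta_t$. Then $|\sum_{i\in H}\rho_i|\le(h\sum_i\rho_i^2)^{1/2}$ and $\mathbb E\sum_i\rho_i^2\le2hL$, so this sum contributes at most $h\sqrt{2L}$.

For the third, say that $e_t$ has *level* $r$ if, just after it is added, the smaller of its two endpoint degrees lies in $[2^r,2^{r+1})$. Fix $r\ge0$ with $2^r\le L$. Number the vertices in the order in which their degrees reach $2^r$, breaking ties by a fixed rule. At most $K=\lfloor2hL/2^r\rfloor$ numbers are used, and $K\ge h$. Both endpoints of a level-$r$ edge $e_t$ have numbers that are known before $\zeta_t$ is revealed.

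For a fixed $S\subset\{1,\dots,K\}$ with $|S|\le h$, let $M_S$ be the sum of $\zeta_t$ over the level-$r$ edges whose two endpoints have numbers in $S$. This selection is predictable. It contains at most $h2^r$ edges, since each selected edge is the $d$-th edge at one of its endpoints for some $d\in[2^r,2^{r+1})$. Hoeffding's lemma therefore gives $\mathbb Ee^{\lambda M_S}\le e^{\lambda^2h2^r/2}$ for all real $\lambda$.

There are at most $(eK/h)^h\le(2eL/2^r)^h$ such sets $S$. By the sub-Gaussian maximal inequality,
$$\mathbb E\max_S|M_S|\le h\sqrt{2^{r+1}\log(4eL/2^r)} .$$
For any $H$ with $|H|\le h$, the sum over the level-$r$ edges inside $H$ equals one of the $M_S$. Summing the last display over all $r$ with $2^r\le L$ gives at most $Ch\sqrt L$. ∎

*Proof of Proposition 5.2.* Since $P(E)\ge3/4$, we have $P(E\mid\Omega)\ge1/2$ with probability at least $1/2$. The law of $\Omega$ is the same under $P$ and $P'$. It therefore suffices to fix such an $\Omega$ and prove the bound conditionally. We omit $\Omega$ from the notation, and $\mathbb E$ denotes expectation under $P$.

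Put $P^+=P'$. Let $P^-$ be the experiment in which $\omega$ has the same law and the rare $u_i$ have densities $\pi_i^-$.

*Step 1: a change of variables for each leaf.* Fix $\omega$ and a leaf $Z$ of the decision tree. Call a rare vertex *heavy* if $\deg(i)>L$ on the path to $Z$, and *light* otherwise. Let $H$ be the set of heavy vertices. If the $t$-th query on the path is $\{i,j\}$, write $A_t$ for its answer and $k_t(u)=\delta Y_iY_j\langle V_i,V_j\rangle$ for its mean. Then
$$P^\pm(Z\mid\omega)=\int\prod_t\frac{1+A_tk_t(u)}2\prod_{i\text{ rare}}\pi_i^\pm(u_i)\,du .$$

Within this integral $H$ is a fixed set, so we may substitute $T_i^\pm(u_i)$ for $u_i$ at the light vertices only. Let $k_t^\pm$ be the means after this substitution, and define
$$R^\pm=\prod_{i\in H}\frac{\pi_i^\pm(u_i)}{\pi_i(u_i)}\ \prod_t\frac{1+A_tk_t^\pm}{1+A_tk_t}.$$
Summing over the leaves in $E$ and integrating over $\omega$ gives $P^\pm(E)=\mathbb E[R^\pm\mathbb I_E]$. By Cauchy–Schwarz,
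$$\mathbb E\big[\sqrt{R^+R^-}\;\mathbb I_E\big]\le\sqrt{P^+(E)P^-(E)}\le\sqrt{P'(E)}. \tag{2}$$

*Step 2: cancellation.* Put $s_i=\psi_i(u_i)$ for light vertices and $s_i=0$ for all other vertices. The substitution moves $V_i$ to $V_i\pm s_ig$. So for the query $\{i,j\}$ we have $k_t^\pm=k_t\pm d_t+q_t$, where
$$d_t=\delta Y_iY_j\big(s_i\langle g,V_j\rangle+s_j\langle g,V_i\rangle\big)=O(\delta^2),\qquad q_t=18\delta Y_iY_js_is_j=O(\delta^3).$$
Let $\xi_t=A_t/(1+A_tk_t)$, so that $|\xi_t|\le2$. The query contributes to $\log(R^+R^-)$ the amount
$$\log\big((1+\xi_tq_t)^2-\xi_t^2d_t^2\big)\ge2\xi_tq_t-C\delta^4 .$$

This contribution, and $q_t$, are zero unless the query contains a light vertex. At most $D$ queries do. Each heavy vertex contributes at least $-C\delta^2$ by Lemma 5.4, and $|H|\le D/L\le\delta^2D$. Therefore
$$\log(R^+R^-)\ge-C\delta^4D-2\Big|\sum_t\xi_tq_t\Big|. \tag{3}$$

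*Step 3: the remaining sum.* Let $h=\lfloor8\,\mathbb ED/L\rfloor+1$, so that $P(D>hL)\le1/8$. Let $\mathcal F_t$ be generated by $\omega$, the $u_i$, and the first $t$ answers. Then
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\frac{1+k_t}2\cdot\frac1{1+k_t}-\frac{1-k_t}2\cdot\frac1{1-k_t}=0 .$$

*Keep* the $t$-th query $\{i,j\}$ if three conditions hold: both endpoints are rare; each has so far appeared in at most $L$ queries, counting this one; and fewer than $hL$ queries have been kept before. For a kept query put
$$\zeta_t=\frac{18\delta Y_iY_j\psi_i(u_i)\psi_j(u_j)}{C_2\delta^3}\,\xi_t,$$
where the constant $C_2$ is chosen so that $|\zeta_t|\le1$. Put $\zeta_t=0$ otherwise. The kept queries and the $\zeta_t$ satisfy the hypotheses of Lemma 5.6.

Suppose that $D\le hL$. Then the third condition never excludes a query, and $|H|\le h$. The queries with two light endpoints are exactly the kept queries that avoid $H$. Thus $\sum_t\xi_tq_t$ equals $C_2\delta^3$ times the sum of $\zeta_t$ over the kept queries that avoid $H$.

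By Lemma 5.6 and Markov's inequality, there is an event $G$ with $P(G)\ge3/4$ on which $D\le hL$ and $|\sum_t\xi_tq_t|\le C\delta^3h\sqrt L$. On $G$, inequality (3) and Lemma 5.5 give
$$\log(R^+R^-)\ge-C\delta^2h\ge-C(1+p\delta^4Q).$$
Since $P(E\cap G)\ge1/4$, inequality (2) yields $P'(E)\ge\frac1{16}\exp(-C(1+p\delta^4Q))$. ∎

*Proof of Theorem 5.1.* Take $F_{\gamma,p}$ with $p=48\varepsilon\le1/4$, and consider two disjoint cases for the test vertex.

* With probability $p/12=4\varepsilon$ it is rare, with $Y_0=-1$ and $u\in[-1,-2/3]$. Then $X_0=\sqrt\delta(a,-1-a)$, where $a=-1-3u$ is uniform on $[1,2]$.
* With probability $(1-p)/2\ge1/4$ it is common, with $Y_0=1$. Then $X_0=\sqrt\delta(a,0)$, where $a$ is uniform on $[1,2]$.

Let $P_a$ and $P_a'$ be the corresponding conditional laws, and let $E=\{\hat Y=-1\}$. A learner with error at most $\varepsilon$ satisfies
$$\int_1^2\Big(4\varepsilon P_a(E^c)+\tfrac14P_a'(E)\Big)da\le\varepsilon .$$
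So for some $a$ we have $P_a(E)\ge3/4$ and $P_a'(E)\le4\varepsilon$. Proposition 5.2 gives $4\varepsilon\ge c\exp(-Cp\delta^4Q)$. For $\varepsilon_0$ small enough, this is the bound on $Q$.

For the other two bounds, (1) shows that any observation that determines $\hat Y$ has divergence at least $c\log(1/\varepsilon)$ between $P_a$ and $P_a'$. Reveal the coins, all $(X_i,Y_i)$ with $i\ge1$, and all entries among these vertices. These have the same law in both cases. Given them, the two means of $A_{0i}$ agree if $i$ is common and differ by at most $9\delta$ if $i$ is rare.

Revealing all the $A_{0i}$ thus gives divergence at most $C\delta^2pn$. Revealing only those that the learner reads gives at most $C\delta^2m$, by the chain rule. The bounds on $n$ and $m$ follow. ∎

## 6 Extensions

### 6.1 Non-Adaptive Queries

Call a learner *non-adaptive* if the set of pairs it reads depends only on the labels and its coins. By Theorem 4.1, reading the entire graph gives such a learner with $O(\gamma^{-8}\varepsilon^{-2}\log^2(1/\varepsilon))$ queries. The second factor of $1/\varepsilon$ is necessary.

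**Proposition 6.1.** Let $\gamma\le\gamma_0/\sqrt2$ and $\varepsilon\le\varepsilon_0/2$. A non-adaptive learner with error at most $\varepsilon$ on every distribution of margin $\gamma$ has $Q\ge c\gamma^{-8}\varepsilon^{-2}$.

*Proof.* Let $F$ be the distribution of Theorem 5.1 for margin $\sqrt2\gamma$ and error $\varepsilon_0$, and let $q=2\varepsilon/\varepsilon_0$. Consider the mixture that draws from $F$ with probability $q$, and otherwise draws a uniform label $Y$ and sets $X=Ye_3$. It has margin $\gamma$ with respect to $(w+e_3)/\sqrt2$. Conditioned on the test vertex coming from $F$, the learner has error at most $\varepsilon/q=\varepsilon_0/2$.

We turn it into a learner for $F$. Retain each labelled vertex independently with probability $q$, and treat each of the others as if it were at $Y_ie_3$. Every entry involving a discarded vertex can be simulated from the labels. The retained set is independent of the query set, so the expected number of real queries between labelled vertices is at most $q^2Q$. Guess if this number exceeds $2q^2Q/\varepsilon_0$. By Markov's inequality the resulting error is at most $\varepsilon_0$. Theorem 5.1 then gives $q^2Q\ge c\gamma^{-8}$. ∎

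### 6.2 Lipschitz Losses

Now drop the margin assumption and allow labels in $[-1,1]$. Let $\phi(\hat y,y)$ be a bounded-at-zero loss that is convex and $1$-Lipschitz in $\hat y$. The *excess risk* of a real prediction $\hat Y$ is
$$\mathbb E\phi(\hat Y,Y_0)-\inf_{\|w\|\le1}\mathbb E\phi(\langle w,X_0\rangle,Y_0).$$
The next rate should be compared with the rate $Q^{-1/4}$ that Cesa-Bianchi, Mansour and Shamir (2015) obtain with exact evaluations.

**Proposition 6.2.** With $Q\ge1$ queries in total, excess risk $CQ^{-1/8}$ is attainable for every such loss and every distribution. For the absolute loss, every learner with $Q$ queries has excess risk at least $cQ^{-1/8}$ on some distribution in $\mathbb R^2$.

*Proof.* For the upper bound, let $n=\lfloor\sqrt Q\rfloor$ and $\eta=n^{-3/4}$. In round $t$, predict $\hat y_t=-\eta\sum_{j<t}g_jA_{tj}$, and let $g_t\in[-1,1]$ be a subgradient of $\phi(\cdot,Y_t)$ at $\hat y_t$. Put $w_t=-\eta\sum_{j<t}g_jX_j$. For $\|w\|\le1$, convexity gives
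$$\phi(\hat y_t,Y_t)-\phi(\langle w,X_t\rangle,Y_t)\le g_t\langle w_t-w,X_t\rangle+|\hat y_t-\langle w_t,X_t\rangle| .$$
The first term is at most $(\|w_t-w\|^2-\|w_{t+1}-w\|^2)/(2\eta)+\eta/2$, as in online gradient descent (Zinkevich, 2003). The second has mean at most $\eta\sqrt n$. Apply the predictor of a uniformly random round to vertex $0$. This uses at most $n^2$ queries in all, and its excess risk is at most
$$\frac1{2\eta n}+\frac\eta2+\eta\sqrt n\le2n^{-1/4}.$$

For the lower bound, take $F_{\gamma,1}$ with $\gamma=\gamma_0Q^{-1/8}$, and replace each label $Y$ by $\gamma Y$. The vector $w=(1,1)/\sqrt2$ then has zero loss, while a prediction of the wrong sign loses at least $\gamma$. With probability $1/12$ the test vertex is negative and at $\sqrt\delta(a,-1-a)$. With probability $1/12$ it is positive and at $\sqrt\delta(a,1-a)$. In both cases $a$ is uniform on $[1,2]$. Since $\delta^4Q\le1$, Proposition 5.2 shows that for every $a$ the sign is wrong with probability at least $c$ in one of the two cases. ∎

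### 6.3 Weaker Signals

Suppose each entry is also flipped, once and independently, with probability $(1-\beta)/2$ for some $\beta\in(0,1]$. Its mean becomes $\beta\langle X_i,X_j\rangle$, which is our model with positions $\sqrt\beta X_i$. This rescaling multiplies margins by $\sqrt\beta$ and carries $F_{\gamma,p}$ to $F_{\sqrt\beta\gamma,\,p}$. Theorems 4.1 and 5.1 therefore hold with $\gamma^2$ replaced by $\beta\gamma^2$. In particular, at the fixed margin $\gamma_0$ in the plane, the query complexity is $\Theta(\beta^{-4}\varepsilon^{-1}\log(1/\varepsilon))$.

## 7 Conclusion

We have determined, up to absolute constants, the sample size, the query budget and the prediction cost of large-margin classification from one persistent bit per pair. The worst case already occurs for a known low-dimensional distribution. Thus the cost comes from locating reference vertices, and unbounded dimension adds only a constant factor. We leave open the factor $\log^2(1/\varepsilon)$ between the two non-adaptive bounds, and the corresponding problem for sparse graphs accessed through neighbor lists.
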